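# The Cost of Distinguishing Elements by Semi-Positive Concepts in Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a semi-positive concept must be in order to tell apart two elements of an interpretation with $n$ elements. The logics are the 32 extensions of $\mathcal{ALC}_{reg}$ by inverse roles, nominals, number restrictions, the universal role and $\mathtt{Self}$. The signature is fixed and has at least two concept names and two role names, and concepts are measured as trees. Without number restrictions the worst-case size is $2^{\Theta(n^2)}$, even for elements that are told apart by $\exists r.(A\sqcap\lnot B)$. With number restrictions it is $2^{\Theta(n)}$, even for elements told apart by an $\mathcal{ALC}$ concept of linear length, but it is polynomial for elements told apart by any fixed concept of the logic. If one prescribes at which of the two elements the concept has to hold, the worst-case size is $2^{\Theta(n^2)}$ in all 32 logics.

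## 1 Introduction

The Hennessy-Milner theorem [9] says that two non-bisimilar states of a finitely branching transition system disagree on some modal formula. Such a formula explains the difference between the states. For a system with $n$ states it can be extracted from partition refinement [3,12]. As fewer than $n$ splits take place, size $2^{O(n)}$ suffices when the formula is written as a tree. Figueira and Gorín [7] showed that exponential size is unavoidable in basic modal logic.

For languages without negation, the role of bisimulations is played by the directed simulations of Kurtonina and de Rijke [10]. Divroodi and Nguyen [5] developed this notion, under the name *comparison*, for a family of description logics $\mathcal L_\Phi$ extending $\mathcal{ALC}_{reg}$; see also [6]. They proved a Hennessy-Milner property for comparisons and semi-positive concepts [5, Theorem 4.6]. They also found two situations in which negation adds no distinguishing power. For finitely branching interpretations, and under side conditions on individuals and the universal role, semi-positive concepts characterize bisimilarity if number restrictions are available [5, Theorem 5.1], or if the interpretations are *tidy* [5, Theorem 5.4].

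What does it cost to give up negation? These theorems supply a semi-positive concept but no bound on its size. One may hope that it is not much larger than a distinguishing concept with negation, or at least that the bound $2^{O(n)}$ survives.

We answer this question for every set $\Phi$ of features, up to a constant factor in the exponent. For two elements $x,y$ of an interpretation with $n$ elements, over a signature with at least two concept names and two role names, the worst-case size of a smallest suitable semi-positive concept is as follows. Here $Q$ stands for number restrictions.

| The concept has to hold at | $Q\notin\Phi$ | $Q\in\Phi$ |
|---|---|---|
| $x$ but not $y$ | $2^{\Theta(n^2)}$ | $2^{\Theta(n^2)}$ |
| exactly one of $x$, $y$ | $2^{\Theta(n^2)}$ | $2^{\Theta(n)}$ |

For $Q\notin\Phi$, the lower bound is attained by elements that differ on $\exists r.(A\sqcap\lnot B)$. With four role names it is attained in tidy interpretations. For $Q\in\Phi$, elements that differ on a fixed concept always differ on a semi-positive concept of polynomial size. If the given concept has depth $k$ and uses only role names and their inverses, size $(2\log_2 n)^k$ suffices. Conversely, for each $k$ a fixed $\mathcal{ALC}$ concept of depth $3k$ can force size $(1-o(1))(\log_2 n)^k$, and concepts of length $O(n)$ can force size $2^{\Omega(n)}$. Thus the two characterizations of bisimilarity in [5] have very different costs, and in neither can the cost be bounded in terms of the concept with negation alone.

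The closest earlier work is the lower bound of [7], of which Wißmann, Milius and Schröder [12] give another proof. That bound is singly exponential and concerns basic modal logic. Ours reach $2^{\Omega(n^2)}$ and allow regular roles with tests, inverse roles and the other features. Martens and Groote [11] proved that finding a smallest distinguishing formula is NP-hard. The observation that conjunction and thresholds suffice for distinguishing states is due, for Markov processes, to Desharnais, Edalat and Panangaden [4]. We know of no published bounds like those in the table.

Several known ideas enter our proofs. Theorems 4.1 and 4.3 follow the usual construction of witnesses by refinement [2,3] and the proof of [5, Theorem 4.6]. Lemma 4.2 uses the argument behind the bound of Frankl and Pach on null designs [8]; a related bound for homomorphism counts appears in [13, Section 9.4]. Running two cycles of different lengths against each other is folklore in automata theory, and Theorem 5.6 uses a parity gadget in the style of Cai, Fürer and Immerman [1]. The main work is to build interpretations in which no constructor of the language offers a shortcut.

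## 2 Notation and Semantics

We use the languages of [5]. A signature consists of finitely many concept names, role names and individual names, and we assume that there is at least one individual name. Let $\Phi\subseteq\{I,O,Q,U,\mathtt{Self}\}$. The *basic roles* are the role names $r$ and, if $I\in\Phi$, their inverses $r^-$. The language $\mathcal L_\Phi$ is built as follows.

- The *atoms* are $\top$, $\bot$, the concept names, the nominals $\{a\}$ if $O\in\Phi$, and the concepts $\exists r.\mathtt{Self}$ if $\mathtt{Self}\in\Phi$.
- *Roles* are formed from basic roles, $\varepsilon$ and tests $C?$ by $\circ$, $\sqcup$ and $^*$. If $U\in\Phi$, the universal role $U$ is also a role. As in [5], it does not occur inside other role constructors.
- *Concepts* are formed from atoms by $\lnot$, $\sqcap$, $\sqcup$, $\exists R.C$ and $\forall R.C$. If $Q\in\Phi$, there are also the *number restrictions* ${\geq}c\,R.C$ and ${\leq}c\,R.C$ for basic roles $R$.

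The semantics is standard. In particular, $C?$ denotes the identity relation on the extension of $C$, and $\exists r.\mathtt{Self}$ holds at the elements with an $r$-loop. The *depth* of a concept is the nesting depth of $\exists$, $\forall$, $\geq$ and $\leq$. Atoms have depth 0, and a test counts as lying under the quantifier whose role contains it.

When an interpretation is fixed, we write $\Delta$ for its domain and identify concepts with their extensions. The set of *$R$-neighbours* of $x$ is $R(x)=\{y\mid \langle x,y\rangle\in R\}$. We also use the notation $\exists R.F$ and $\forall R.F$ for sets $F\subseteq\Delta$. Empty conjunctions mean $\top$ and empty disjunctions mean $\bot$. An interpretation is *unreachable-objects-free* if each element can be reached along basic roles from a named element.

A set or concept *separates $x$ from $y$* if it contains $x$ but not $y$. It *distinguishes* $x$ and $y$ if it contains exactly one of them.

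## 3 Semi-Positive Concepts and Their Size

The *semi-positive concepts* of $\mathcal L_\Phi$ are generated by the following rules [5]. Each rule also specifies the *components* of the new concept, all of which are required to be semi-positive.

- An atom is semi-positive and has no components.
- $C\sqcap D$ and $C\sqcup D$ have the components $C$ and $D$.
- $\exists R.C$, where the outermost tests of $R$ are $D_1?,\dots,D_l?$, has the components $C,D_1,\dots,D_l$.
- $\forall R.C$, where the outermost tests of $R$ are $(\lnot D_1)?,\dots,(\lnot D_l)?$, has the components $C,D_1,\dots,D_l$.
- If $Q\in\Phi$, then ${\geq}c\,R.C$ and ${\leq}c\,R.\lnot C$ have the component $C$.

The *subconcepts* of $C$ are $C$ and the subconcepts of its components. The *size* $|C|$ is one plus the sum of the sizes of the components. Numbers and role constructors are thus free of charge, so our lower bounds apply to the ordinary length as well. The concepts in our upper bounds use only basic roles and numbers up to $n$, so their length is $O(|C|\log n)$.

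We write $x\leq^{sp}_\Phi y$ if no semi-positive concept of $\mathcal L_\Phi$ separates $x$ from $y$. Let $\mathrm{sep}_\Phi(n)$ be the largest size of a smallest semi-positive concept of $\mathcal L_\Phi$ separating $x$ from $y$, taken over all interpretations with at most $n$ elements and all pairs for which such a concept exists. Define $\mathrm{dist}_\Phi(n)$ in the same way for distinguishing. Clearly $\mathrm{dist}_\Phi(n)\leq\mathrm{sep}_\Phi(n)$.

We need comparisons only between an interpretation and itself. A reflexive relation $Z$ on $\Delta$ is an *$\mathcal L_\Phi$-comparison* if, for all $\langle x,y\rangle\in Z$ and all basic roles $R$:

- (C1) every atom that holds at $x$ holds at $y$;
- (C2) for each $x'\in R(x)$ there is $y'\in R(y)$ with $Z(x',y')$;
- (C3) for each $y'\in R(y)$ there is $x'\in R(x)$ with $Z(x',y')$;
- (C4) if $Q\in\Phi$, then $Z$ contains a bijection from $R(x)$ onto $R(y)$.

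The remaining conditions of [5], which concern individuals and $U$, follow from reflexivity. The following is the only result of [5] on which our proofs rely.

**Theorem 3.1 ([5, Theorem 4.3]).** *If $Z$ is an $\mathcal L_\Phi$-comparison and $Z(x,y)$ holds, then $x\leq^{sp}_\Phi y$.*

We deal with regular roles by unfolding them. Call a semi-positive concept *existential* if it is a conjunction, a disjunction, or of the form $\exists R.D$ with $R\neq U$. Call it *universal* if it has the form $\forall R.D$ with $R\neq U$.

An *$\exists$-chain* of $C$ is a concept $F_0$ or $F_0\sqcap\exists R.F'$, where $F_0$ is a conjunction of components of $C$, $R$ is basic, and $F'$ is a shorter $\exists$-chain of $C$. Dually, a *$\forall$-chain* of $C$ is $F_0$ or $F_0\sqcup\forall R.F'$, where $F_0$ is a disjunction of components, $R$ is basic, and $F'$ is a shorter $\forall$-chain.

**Lemma 3.2.** *Every existential concept is equivalent to a possibly infinite union of some of its $\exists$-chains. Every universal concept is equivalent to a possibly infinite intersection of some of its $\forall$-chains.*

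*Proof.* Conjunctions and disjunctions are immediate. A role other than $U$ is a regular expression over basic roles and tests, and denotes the union of the relations denoted by its words. For each word, apply $\exists(D?).F\equiv D\sqcap F$ or $\forall((\lnot D)?).F\equiv D\sqcup F$. ◁

## 4 Upper Bounds

In this section $x$ and $y$ are elements of an interpretation with $n\geq2$ elements, and all concepts belong to $\mathcal L_\Phi$.

**Theorem 4.1.** *If some semi-positive concept separates $x$ from $y$, then one of size less than $2^{n^2}$ does.*

The proof is in the appendix. It removes one *pair* at a time from a candidate comparison. If number restrictions are available and the direction does not matter, one can refine a *partition* instead, by the next lemma.

**Lemma 4.2.** *Suppose $Q\in\Phi$. Let $R$ be a basic role and $\mathcal C$ a finite set of semi-positive concepts. Partition $\Delta$ by agreement on $\mathcal C$. If $x$ and $y$ have different numbers of $R$-neighbours in some class, then they are distinguished by a concept ${\geq}c\,R.D$, where $D$ is a conjunction of at most $\log_2 n$ different members of $\mathcal C$.*

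*Proof.* Put $\mu(F)=\#(R(x)\cap F)-\#(R(y)\cap F)$, and write $D_{\mathcal S}$ for the conjunction of $\mathcal S\subseteq\mathcal C$. For $\mathcal T\subseteq\mathcal S$, let $F_{\mathcal T,\mathcal S}$ consist of the elements that satisfy all members of $\mathcal T$ and no other member of $\mathcal S$. By inclusion and exclusion,
$$\mu(F_{\mathcal T,\mathcal S})=\sum_{\mathcal T\subseteq\mathcal T'\subseteq\mathcal S}(-1)^{\#(\mathcal T'\setminus\mathcal T)}\,\mu(D_{\mathcal T'}).$$
The case $\mathcal S=\mathcal C$ shows that $\mu$ is non-zero on some conjunction. Choose $\mathcal S$ minimal with $\mu(D_{\mathcal S})\neq0$. Then $\mu(F_{\mathcal T,\mathcal S})=\pm\mu(D_{\mathcal S})\neq0$ for all $\mathcal T\subseteq\mathcal S$. These $2^{\#\mathcal S}$ sets are therefore non-empty, and they are disjoint, so $\#\mathcal S\leq\log_2n$. Take $D=D_{\mathcal S}$, and let $c$ be the larger of the two counts. ◁

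**Theorem 4.3.** *Suppose $Q\in\Phi$. If some semi-positive concept distinguishes $x$ and $y$, then one of size less than $2^n$ does.*

**Theorem 4.4.** *Suppose $Q\in\Phi$, and let $C$ be an arbitrary concept of depth $k$ that distinguishes $x$ and $y$. Then they are distinguished by a semi-positive concept of size $O(n^{2k})$, where the constant depends only on $C$. If $C$ uses only basic roles, size $(2\log_2n)^k$ suffices.*

Both theorems are proved in the appendix.

## 5 Lower Bounds

Our interpretations use the concept names $A,B$, one individual name $a$, and the role names indicated in each case. Further names can be interpreted as duplicates of these, which does not affect the bounds. The letters $d,e$ range over two role names $r,s$, and $\bar d$ is the one different from $d$.

### 5.1 The Case without $Q$

Let $h\geq1$ and $T=2h(h+1)$, the least common multiple of $2h$ and $2h+2$. The interpretation $\mathcal I_h$ has the $6h+9$ elements
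$$\mathit{top},\quad b_r,\ b_s,\quad x_r,\ x_s,\quad \ell_i\ \ (i\in\mathbb Z_{2h}),\quad g_{j,r},\ g_{j,s}\ \ (j\in\mathbb Z_{2h+2}).$$
Integer subscripts are read modulo $2h$ and $2h+2$, respectively. Put $G_0=\{g_{0,r},g_{0,s},x_r,x_s\}$, and $G_j=\{g_{j,r},g_{j,s}\}$ for $j\neq0$. The $d$-edges lead:

- from every element to each of $b_r,b_s$ other than itself;
- from $\mathit{top}$, $x_{\bar d}$ and each $g_{j,\bar d}$ to all elements (we call these sources *$d$-full*);
- from $\ell_i$ to $\ell_{i-1}$;
- from $g_{j,d}$ to all elements of $G_{j-1}$;
- from $x_d$ to $\ell_{-1}$ and to all elements of $G_{-1}$.

The name $A$ holds everywhere except at $b_r,b_s$. The name $B$ holds exactly at $\mathit{top}$, at $\ell_0$, and on $G_j$ for $j\neq0$. The name $a$ denotes $\mathit{top}$.

Call a set *upward closed* if it contains $z$ whenever it contains $y$ and $y\preceq z$, where $\preceq$ consists of the following pairs:
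$$b_d\preceq y\preceq\mathit{top}\ \text{ for all }y,\qquad g_{0,d}\preceq x_d,\qquad \ell_i\preceq y\ \text{ for }y\in G_j\text{ with }i-j\text{ odd}.$$

For $0\leq t<T$, the *task* $(t,d)$ is to separate $\ell_t$ from $g_{t,d}$. The task $(T,d)$ is to separate $x_d$ from $g_{T,d}=g_{0,d}$. We call $t$ the *stage* of the task. There are quadratically many stages, although there are only linearly many elements. The next lemma describes how they depend on each other.

**Lemma 5.1.** *Let $F$ be upward closed and let $R$ be a role name or its inverse.*

1. *Every atom is upward closed and solves no task of a positive stage.*
2. *The sets $\exists R.F$ and $\forall R.F$ are upward closed.*
3. *If $\exists R.F$ solves $(t,d)$, then $R=d$. If moreover $t\geq1$, then $F$ solves both tasks of stage $t-1$.*
4. *If $\forall R.F$ solves $(t,d)$, then $t<T$ and $F$ solves a task of stage $t+1$.*
5. *For $1\leq t<T$, $F$ does not solve both a task of stage $t$ and a task of stage $t-1$.*

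Assertion 4 prevents inverse roles from jumping from the first stage to the last. Assertion 5 prevents a test under a star from being reused at consecutive stages.

**Theorem 5.2.** *Suppose $Q\notin\Phi$. In $\mathcal I_h$, the element $x_r$ is separated from $g_{0,r}$ by $\exists r.(A\sqcap\lnot B)$, and also by a concept built from $B$, $\sqcap$, $\exists r$ and $\exists s$. Every semi-positive concept of $\mathcal L_\Phi$ that distinguishes these two elements has size at least $2^{h(h+1)}$.*

For $Q\notin\Phi$, a finite interpretation is *tidy* for $\mathcal L_\Phi$ [5] if it is unreachable-objects-free and the following hold for every element $x$, every basic role $R$ and all $y,y',y''\in R(x)$:

- if $y\leq^{sp}_\Phi y'\leq^{sp}_\Phi y$, then $y=y'$;
- if $y\leq^{sp}_\Phi y'\leq^{sp}_\Phi y''$, then $y=y'$, or $y'=y''$, or $\mathtt{Self}\in\Phi$ and $y'=x$.

The interpretation $\mathcal I_h$ is not tidy. It can be made tidy by a change that small semi-positive concepts do not notice.

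**Theorem 5.3.** *Suppose $Q\notin\Phi$. There is an expansion of $\mathcal I_h$ by two further role names, on the same domain, which is tidy for $\mathcal L_\Phi$ and for which Theorem 5.2 remains true.*

The proofs of Lemma 5.1 and of both theorems are in the appendix.

### 5.2 The Case with $Q$

We first describe a way of surrounding a graph with extra elements so that, among semi-positive concepts, only number restrictions can make use of its edges.

A *core* with parameter $m$, over the role names $r,s$ or over $r$ alone, consists of:

- a finite non-empty set $V$ of nodes, with extensions for $A$ and $B$;
- for each role name $d$, a loop-free relation $d_V$ on $V$ in which all in-degrees and out-degrees equal the same number $\delta$;
- for each role name or inverse $R$, an *offset* function $\alpha_R:V\to\{1,\dots,m\}$, such that $\sum_v\alpha_d(v)=\sum_v\alpha_{d^-}(v)$ for each $d$.

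Put $K=m\cdot\#V$, and note that $K>\delta$. Write $R_V(v)$ for the set of $R$-neighbours of $v$ in the core, and define
$$\mathrm{cnt}_R(v,D)=K\alpha_R(v)+\#(R_V(v)\cap D).$$
An occurrence of a number restriction in $C$, possibly $C$ itself, is *outermost* if it lies inside no other number restriction of $C$.

**Lemma 5.4.** *Every core is an induced substructure of an unreachable-objects-free interpretation with $1+(m+1)(2m+1)\#V$ elements that has the following properties, for semi-positive concepts with any of the five features.*

1. *If $C$ separates $v\in V$ from $v'\in V$, then so does a concept name or an outermost number restriction of $C$.*
2. *A number restriction with role $R$ and component $D$ is either constant on $V$ or, for some $c$, holds at exactly those $v\in V$ with $\mathrm{cnt}_R(v,D)\geq c$.*
3. *If $D$ is not constant on $V$ and $d$ is a role name, then ${\geq}c\,d.D$ holds at $v\in V$ iff $\mathrm{cnt}_d(v,D)\geq c$.*
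4. *Every neighbour of a node of $V$ that lies outside $V$ satisfies both or neither of $A$ and $B$.*

The offsets have two uses. They can make a role useless for a prescribed direction of separation, which gives the next theorem. They can also force different parts of a core to be handled by different number restrictions, which gives the one after it.

**Theorem 5.5.** *Suppose $Q\in\Phi$, and let $h\geq2$. There is an unreachable-objects-free interpretation over two role names, with $180h+91$ elements, in which some element $x$ can be separated from some element $y$ by a semi-positive concept of $\mathcal L_\Phi$, but by none of size less than $2^{h^2+h-2}$.*

Abbreviate $A\sqcap\lnot B$ by $\mathit{Mid}$, and define
$$E_0=B\sqcap\lnot A,\qquad E_{k+1}=\mathit{Mid}\sqcap\exists r.\bigl(\mathit{Mid}\sqcap\forall r.(\lnot\mathit{Mid}\sqcup\exists r.E_k)\bigr).$$
Thus $E_k$ is an $\mathcal{ALC}$ concept of depth $3k$ and length $O(k)$.

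**Theorem 5.6.** *Suppose $Q\in\Phi$, and let $k\geq1$ and $m\geq2$. There is an unreachable-objects-free interpretation over one role name, with*
$$n=1+m(m+1)(2m+1)\,2^m(3k+1)$$
*elements, two of which are distinguished by $E_k$ and by some semi-positive concept of $\mathcal L_\Phi$, but by no semi-positive concept of $\mathcal L_\Phi$ of size less than $m^k$.*

Lemma 5.4 and the two theorems are proved in the appendix.

For $m=2$, Theorem 5.6 gives the bound $2^k$ with $n=360k+121$. For fixed $k$ and $m\to\infty$, it gives $(1-o(1))(\log_2n)^k$. So the exponent in the second bound of Theorem 4.4 is optimal up to a factor of 3.

**Corollary 5.7.** *Fix a signature with at least two concept names and two role names. Then $\mathrm{sep}_\Phi(n)=2^{\Theta(n^2)}$ for every $\Phi$. Moreover, $\mathrm{dist}_\Phi(n)=2^{\Theta(n)}$ if $Q\in\Phi$, and $\mathrm{dist}_\Phi(n)=2^{\Theta(n^2)}$ if $Q\notin\Phi$.*

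*Proof.* The upper bounds are Theorems 4.1 and 4.3. As both functions are non-decreasing, the lower bounds follow from Theorem 5.2, Theorem 5.5, and Theorem 5.6 with $m=2$. ◁

## 6 Conclusions

For all 32 logics of [5], we have determined the worst-case size of separating and distinguishing semi-positive concepts in finite interpretations, up to a constant factor in the exponent. Without number restrictions, avoiding a single negation can cost $2^{\Omega(n^2)}$, and with four role names this happens in tidy interpretations. Number restrictions are the only one of the five features that lowers the exponent from quadratic to linear, and they do so only when the direction of separation is left free.

The bounds concern concepts written as trees. If subconcepts may be shared, the proof of Theorem 4.1 gives a representation of polynomial size. We have not determined the constants in the exponents; for $Q\notin\Phi$, our bounds place the coefficient of $n^2$ between $1/36$ and $1$. Nor have we settled whether one role name suffices for the quadratic exponents.

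## A Proofs

### Proof of Theorem 4.1

Start with $Z=\Delta\times\Delta$. While some pair $\langle x,y\rangle\in Z$ violates one of (C1)–(C4), remove it and record a semi-positive concept $C_{x,y}$ separating $x$ from $y$, as follows.

- If (C1) fails, take the offending atom.
- If (C2) fails for $x'$, take $\exists R.D$, where $D$ is the conjunction of the $C_{x',y'}$ with $y'\in R(y)$.
- If (C3) fails for $y'$, take $\forall R.D$, where $D$ is the disjunction of the $C_{x',y'}$ with $x'\in R(x)$.
- Suppose (C4) fails, and let $c=\#R(x)$. If $c>\#R(y)$, take ${\geq}c\,R.\top$. If $c<\#R(y)$, take ${\leq}c\,R.\lnot\bot$. Otherwise Hall's theorem gives a set $X\subseteq R(x)$ whose $Z$-image contains fewer than $\#X$ elements of $R(y)$. Let $Y$ be the rest of $R(y)$. Take ${\geq}\#X\;R.D$, where $D$ is the disjunction over $x'\in X$ of the conjunctions of the $C_{x',y'}$ over $y'\in Y$. This works because $D$ includes $X$ and is disjoint from $Y$.

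A removed pair consists of different elements. So $Z$ stays reflexive, and there are at most $n^2-n$ steps. The final $Z$ is a comparison, so by Theorem 3.1 every separable pair has been removed.

Each step uses each earlier concept at most once. The size $\sigma_j$ of the $j$-th concept therefore satisfies
$$\sigma_j\leq2+\sum_{i<j}(\sigma_i+1),\qquad\text{whence}\qquad\sigma_j\leq3\cdot2^{j-1}-1<2^{j+1}.\tag{1}$$
As $j+1\leq n^2$, the theorem follows. ◁

### Proof of Theorem 4.3

Build a list $\mathcal C$ of concepts, initially empty, and let $Z$ be agreement on $\mathcal C$. If two $Z$-equivalent elements differ on an atom, append that atom. If they have different numbers of $R$-neighbours in some class, append the concept given by Lemma 4.2.

Each step increases the number of classes, so there are at most $n-1$ steps. The sizes satisfy (1) and are thus less than $2^n$. The final $Z$ is a symmetric comparison. By Theorem 3.1, any two elements distinguished by a semi-positive concept are distinguished by a member of $\mathcal C$. ◁

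### Proof of Theorem 4.4

Call a set *$\sigma$-stable* if it is a union of classes of the relation of agreeing on all semi-positive concepts of size at most $\sigma$. Atoms are 1-stable, and Boolean operations preserve $\sigma$-stability. We determine how $\sigma\geq1$ grows under a quantifier. As $\forall$ can be expressed by $\exists$ and $\lnot$, and $\exists U.D$ is constant, two cases remain.

*Basic roles.* Let $D$ be $\sigma$-stable and $R$ basic. Apply Lemma 4.2 to the semi-positive concepts of size at most $\sigma$, taking one for each extension. It shows that $\exists R.D$, ${\geq}c\,R.D$ and ${\leq}c\,R.D$ are $(2\sigma\log_2n)$-stable. This proves the second assertion.

*Regular roles.* Suppose that $D$ and the concepts in the outermost tests of $R$ are $\sigma$-stable, and that $\exists R.D$ separates $x$ from $y$. Take a finite automaton for $R$ over basic roles and tests, with $\kappa$ states. A shortest accepting run from $x$ to an element of $D$ repeats no pair of an element and a state. It follows a path $x=z_0,\dots,z_l$ with $l<\kappa n$ and $z_{j+1}\in R_j(z_j)$ for basic roles $R_j$.

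Let $W_j$ be the class of $z_j$. Any path through $W_0,\dots,W_l$ along the same roles passes the same tests and ends in $D$. Hence no such path starts at $y$.

For each element outside $W_j$, choose a semi-positive concept of size at most $\sigma$ distinguishing it from $z_j$. Let $P_j$ be the conjunction of those chosen concepts that hold at $z_j$, and $N_j$ the disjunction of the others. Then $W_j=P_j\setminus N_j$, and both concepts have size $O(n\sigma)$. Define $H_l=P_l\sqcup N_l$ and $L_l=N_l$, and for $j<l$ put
$$H_j=(P_j\sqcap{\geq}c_j\,R_j.H_{j+1})\sqcup N_j,\qquad L_j=(P_j\sqcap{\geq}c_j\,R_j.L_{j+1})\sqcup N_j,$$
where $c_j=\#(R_j(z_j)\cap H_{j+1})$.

By downward induction, $L_j\subseteq H_j$ and $z_j\in H_j\setminus L_j$. Indeed, $z_j$ has fewer than $c_j$ neighbours in $L_{j+1}$, because $z_{j+1}\in H_{j+1}\setminus L_{j+1}$. Moreover, $H_l\setminus L_l=W_l$ and
$$H_j\setminus L_j\subseteq W_j\cap\exists R_j.(H_{j+1}\setminus L_{j+1}).$$
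So $H_0\setminus L_0$ contains $x$ but not $y$, and one of $H_0,L_0$ distinguishes them. Both have size $O(\kappa n^2\sigma)$.

Thus each level of depth multiplies $\sigma$ by $O(n^2)$, which proves the first assertion. ◁

### Proof of Lemma 5.1

We use throughout that $F$ contains $\mathit{top}$ unless it is empty, and contains neither $b_r$ nor $b_s$ unless it is $\Delta$.

*Assertion 1.* The atom $\{a\}$ denotes $\{\mathit{top}\}$, and $\exists d.\mathtt{Self}$ denotes the set of $d$-full elements. These sets, and $\top$, $\bot$ and $A$, are upward closed and solve no task. The set $B$ is upward closed, since it includes $G_j$ for odd $j$ and is disjoint from $G_0$. It solves no task of stage $T$, as $x_d\notin B$. It solves one of stage $t<T$ only if both $2h$ and $2h+2$ divide $t$, that is, only if $t=0$.

*Assertion 2.* Every element has $b_r$ or $b_s$ as a $d$-successor, and $\mathit{top}$ as a $d$-predecessor. So $\forall d.F$ and $\exists d^-.F$ are $\emptyset$ or $\Delta$. For $\exists d.F$ and $\forall d^-.F$, it suffices to check two things for each pair $y\preceq z$. Each $d$-successor of $y$ must be equal to or below a $d$-successor of $z$, and each $d$-predecessor of $z$ must be equal to or above a $d$-predecessor of $y$.

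- Case $y=b_e$. The element $b_{\bar e}$ is the only successor of $y$, and is also a predecessor of $y$.
- Case $z=\mathit{top}$. This element is its own successor. Its $d$-predecessors are $d$-full, and so are $d$-predecessors of $y$.
- Case $y=g_{0,e}$ and $z=x_e$. Every $d$-successor of $y$ is one of $z$, and the two elements have the same $d$-predecessors.
- Case $y=\ell_i$ and $z\in G_j$ with $i-j$ odd. All elements of $G_{j-1}$ are $d$-successors of $z$, and they lie above all successors of $y$. A $d$-predecessor of $z$ is either $d$-full, or belongs to $G_{j+1}$ and so lies above $\ell_{i+1}$.

*Assertion 3.* Here $F$ is non-empty and contains $\mathit{top}$. For $R\neq d$, $\mathit{top}$ is an $R$-neighbour of $g_{t,d}$. Hence $R=d$, and $F$ is disjoint from $G_{t-1}\cup\{b_r,b_s\}$. The first element of the task, $\ell_t$ or $x_d$, has only one $d$-successor outside this set, namely $\ell_{t-1}$. So $\ell_{t-1}\in F$.

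*Assertion 4.* Here $F\neq\Delta$, so $\forall e.F$ is empty for both role names $e$. Thus $R=e^-$ for some $e$. Since $x_d$ and $g_{0,d}$ have the same $e$-predecessors, $t<T$.

The set $F$ contains all $e$-predecessors of $\ell_t$, including the $e$-full elements, and misses an $e$-predecessor of $g_{t,d}$. The missed element is $g_{t+1,e}$, or it is $x_e$ and $g_{t+1,e}=g_{0,e}\preceq x_e$. In both cases $g_{t+1,e}\notin F$. On the other hand, $F$ contains $\ell_{t+1}$, and if $t=T-1$ it contains $x_e$. So $F$ solves $(t+1,e)$.

*Assertion 5* holds because $\ell_t\preceq g_{t-1,d}$ for both $d$. ◁

### Proof of Theorem 5.2

The $r$-successor $\ell_{-1}$ of $x_r$ satisfies $A\sqcap\lnot B$, and no $r$-successor of $g_{0,r}$ does.

Let $C_0=B$ and $C_{t+1}=\exists r.C_t\sqcap\exists s.C_t$. By induction on $t<T$, the concept $C_t$ is disjoint from $G_t\cup\{b_r,b_s\}$, and contains $\ell_i$ exactly when $i\equiv t\pmod{2h}$. The only case of the step that needs comment is $x_d\in G_{t+1}$. Then $2h+2$ divides $t+1$. As $t+1<T$, the number $2h$ does not, so $\ell_{-1}\notin C_t$ and $x_d\notin\exists d.C_t$. It follows that $\exists r.C_{T-1}$ solves $(T,r)$.

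We turn to the lower bound. By Lemma 3.2 and Lemma 5.1(1,2), all semi-positive concepts of $\mathcal L_\Phi$, including all chains, are upward closed. In particular, one that distinguishes $x_r$ and $g_{0,r}$ solves $(T,r)$.

Let $f(t)$ be the least size of a semi-positive concept that solves a task of stage at least $t$. It suffices to prove
$$f(t)\geq2f(t-2)\qquad(2\leq t\leq T),$$
since then $f(T)\geq2^{T/2}=2^{h(h+1)}$.

Let $C$ attain $f(t)$. Then no proper subconcept of $C$ solves a task of stage at least $t$. Call a concept *heavy* if it solves a task of stage at least $t-2$. If some subconcept of $C$ has two heavy components, we are done. We assume that none has, and derive a contradiction. Below, $D$ is any subconcept of $C$. Atoms and the constant concepts $\exists U.D'$ and $\forall U.D'$ solve no task of a positive stage.

**Claim 1.** *No $\forall$-chain of $D$ solves a task of stage at least $t$. If one solves a task of stage $t-1$, then a component of $D$ solves that task.*

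If $F_0\sqcup\forall R.F'$ solves a task, then a disjunct of $F_0$ solves it or $\forall R.F'$ does. In the latter case, the shorter chain $F'$ solves a task of the next stage, by Lemma 5.1(4). Both statements follow by induction on the length of the chain.

**Claim 2.** *Suppose an $\exists$-chain of $D$ solves both tasks of a stage $u<T$. Then at least one of them is solved by a component of $D$. If only one is, and $u\geq1$, then some $\exists$-chain of $D$ solves both tasks of stage $u-1$.*

A task solved by a conjunction is solved by one of its conjuncts. By Lemma 5.1(3), the conjunct $\exists R.F'$, if present, solves at most one of the two tasks. If it does solve one and $u\geq1$, then $F'$ solves both tasks of stage $u-1$.

**Claim 3.** *Neither $D$ nor any $\exists$-chain of $D$ solves both tasks of stage $t-1$.*

We use induction on $D$. No single component solves both tasks, by the induction hypothesis, and $D$ has at most one heavy component. So at most one of the two tasks is solved by components of $D$.

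Suppose an $\exists$-chain of $D$ solves both. Apply Claim 2 at stage $t-1\geq1$ and then at stage $t-2$. We obtain a component that solves a task of stage $t-1$, and a component that solves a task of stage $t-2$. They are different by Lemma 5.1(5), and both are heavy, which is a contradiction.

Suppose $D$ itself solves both. If $D$ is existential, Lemma 3.2 gives an $\exists$-chain that contains $\ell_{t-1}$ and is included in $D$. This chain solves both tasks, which we have just excluded. If $D$ is universal, each task is solved by a $\forall$-chain, and so by a component, by Claim 1. This too has been excluded. Claim 3 is proved.

By Claim 1 and Lemma 3.2, $C$ is not universal. So it is existential, and some $\exists$-chain of $C$ solves a task of a stage $u\geq t$. Take a shortest such chain. No component of $C$ solves the task, so the chain has the form $F_0\sqcap\exists R.F'$, and $\exists R.F'$ solves the task. By Lemma 5.1(3), $F'$ solves both tasks of stage $u-1$. As $F'$ is shorter, $u=t$. This contradicts Claim 3. ◁

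### Proof of Theorem 5.3

Let $P=\{\mathit{top},x_r,g_{0,r}\}$ and $M=\Delta\setminus\{\mathit{top},b_r,b_s,g_{0,r}\}$. First expand $\mathcal I_h$ to an auxiliary interpretation $\mathcal J$ with new role names $p$ and $q$.

- The $p$-edges lead from every element to all elements of $P$, and from each of $b_r,b_s$ to every other element.
- The $q$-edges join $\mathit{top}$ with every element, including itself, in both directions. They also join each $b_d$ with every other element in both directions, except that there is no edge from $b_d$ to $x_d$. Finally, they include a directed cycle through all of $M$ on which the elements of $B\cap M$ are consecutive.

Let $F$ be upward closed. Every element has $\mathit{top}$ and some $b_d$ among its $q$-successors and among its $q$-predecessors. So the four quantifiers over $q$ and $q^-$ map $F$ to $\emptyset$ or $\Delta$. The same holds for $\exists p$ and $\forall p^-$. The set $\exists p^-.F$ is $\emptyset$, $P$ or $\Delta$, and $\forall p.F$ is $\emptyset$, $\Delta\setminus\{b_r,b_s\}$ or $\Delta$. The new atoms are $\exists p.\mathtt{Self}=P$ and $\exists q.\mathtt{Self}=\{\mathit{top}\}$.

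All these sets are upward closed and solve no task. Hence Lemma 5.1 holds in $\mathcal J$. So does the lower bound of Theorem 5.2, whose proof used the edges only through that lemma.

The required expansion $\mathcal J'$ is obtained from $\mathcal J$ by deleting the $p$-edges from $M$ to $g_{0,r}$.

*The lower bound.* Atoms have the same extensions in $\mathcal J$ and $\mathcal J'$. For upward closed $F$ and basic $R$, so do $\exists R.F$ and $\forall R.F$, since $\mathit{top}$ remains a $p$-successor of all elements, and $\mathit{top},b_r,b_s$ remain $p$-predecessors of $g_{0,r}$. The one exception is $\forall p.F$ when $F$ solves $(T,r)$.

Let $C$ be semi-positive with $|C|<2^{h(h+1)}$. In $\mathcal J$, no subconcept of $C$ solves $(T,r)$. By Lemma 5.1(4), no $\forall$-chain of a subconcept does either. So the exception never arises. By Lemma 3.2 and induction on subconcepts and on the length of chains, $C$ has the same extension in both interpretations. It therefore does not distinguish $x_r$ and $g_{0,r}$ in $\mathcal J'$.

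*Tidiness.* Every element is an $r$-successor of the named element $\mathit{top}$. The concept $\exists r.C_{T-1}$ still solves $(T,r)$, so $D=\forall p.\exists r.C_{T-1}$ denotes $M$ in $\mathcal J'$. The concepts $D_0=D\sqcap B$ and $D_{i+1}=D\sqcap\exists q.D_i$ denote the rotations of the arc $B\cap M$ along the cycle.

This arc is non-empty and proper, so no non-trivial rotation preserves it. Hence, for $y\in M$, the intersection of the rotated arcs containing $y$ is $\{y\}$. Thus each singleton in $M$ is defined by a semi-positive concept of $\mathcal L_\emptyset$.

Consequently, $y\leq^{sp}_\Phi z$ implies $q(y)\cap M\subseteq q(z)\cap M$. The set $q(y)\cap M$ is $M$ for $y=\mathit{top}$, is $M\setminus\{x_d\}$ for $y=b_d$, is a singleton for $y\in M$, and is empty for $y=g_{0,r}$.

So neither $\mathit{top}$ nor an element of $M$ lies below a different element. The three remaining elements are pairwise incomparable, by the sets just listed and because $A$ separates $g_{0,r}$ from $b_r$ and $b_s$. Thus $y\leq^{sp}_\Phi z$ with $y\neq z$ implies that $y$ belongs to $\{b_r,b_s,g_{0,r}\}$ and $z$ does not. Both conditions of tidiness follow. ◁

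### Proof of Lemma 5.4

*The construction.* The domain consists of $V\times\mathbb Z_{m+1}$, two disjoint copies $\mathit{Top}$ and $\mathit{Bot}$ of $\mathbb Z_{m+1}\times\{1,\dots,K\}$, and a root. Each $V\times\{i\}$ carries a copy of the core, and there are no edges between different copies. We identify $v$ with $\langle v,0\rangle$.

Both concept names hold on $\mathit{Top}$, and neither holds on $\mathit{Bot}$ or at the root. The root is named $a$ and has an $r$-edge to every other element. It has no further edges, and we leave it out when counting degrees.

For each role name or inverse $R$, the element $\langle v,i\rangle$ has as $R$-neighbours

- the elements $\langle j,\kappa\rangle$ of $\mathit{Top}$ with $j-i\in\{1,\dots,\alpha_R(v)\}$ modulo $m+1$;
- the elements $\langle j,\kappa\rangle$ of $\mathit{Bot}$ for all other $j$.

It thus has $K\alpha_R(v)\geq K$ neighbours in $\mathit{Top}$, at least $K$ in $\mathit{Bot}$, and $\gamma=K(m+1)+\delta$ in all.

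An element of $\mathit{Top}$ now has $\lambda=\sum_v\alpha_d(v)$ $d$-predecessors and, by the condition on the offsets, equally many $d$-successors. We have $\delta<\#V\leq\lambda\leq K$, so $K\leq\gamma-\lambda<\#\mathit{Top}$. Arrange $\mathit{Top}$ cyclically, and give each element $d$-edges to the next $\gamma-\lambda$ elements. Treat $\mathit{Bot}$ in the same way with $\lambda=\sum_v(m+1-\alpha_d(v))$, which satisfies the same inequalities. There are no loops, and every non-root element has exactly $\gamma$ non-root $R$-neighbours for every $R$.

*A comparison.* The *cells* are $\mathit{Top}$, $\mathit{Bot}$, the sets $\{v\}\times\mathbb Z_{m+1}$, and the singleton of the root. Let $Z(y,z)$ hold if $y$ and $z$ lie in the same cell, or if neither is the root and $y\in\mathit{Bot}$ or $z\in\mathit{Top}$. Condition (C1) is clear. We check (C4), which implies (C2) and (C3). The root is always matched with itself.

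- Elements of the same cell have equally many $R$-neighbours in each cell.
- Let $y\in\mathit{Bot}$ and $z\notin\mathit{Bot}$. Then $y$ has at most $K$ non-root neighbours outside $\mathit{Bot}$, and $z$ has at least $K$ neighbours in $\mathit{Top}$. Match the former into the latter. The remaining neighbours of $y$ lie in $\mathit{Bot}$ and can be matched arbitrarily.
- The case $y\notin\mathit{Top}$ and $z\in\mathit{Top}$ is dual.

By Theorem 3.1, every semi-positive concept contains no non-root element, or contains all of them, or includes $\mathit{Top}$ and is disjoint from $\mathit{Bot}$.

*The four properties.* Every $v\in V$ has $R$-neighbours in $\mathit{Top}$ and in $\mathit{Bot}$, and the root is an $R$-neighbour of all nodes of $V$ or of none. So $\exists R.F$ and $\forall R.F$ are constant on $V$ for basic $R$ and semi-positive $F$. A chain can therefore separate $v$ from $v'$ only if a component in its first part $F_0$ does. By Lemma 3.2, an existential or universal concept separates $v$ from $v'$ only if one of its components does. Atoms other than concept names, and concepts $\exists U.D$ and $\forall U.D$, are constant on $V$. Property 1 follows by induction on $C$.

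If $D$ contains all or none of the non-root elements, then $\#(R(v)\cap D)$ is constant on $V$. Otherwise it equals $\mathrm{cnt}_R(v,D)$, increased by 1 if $R=r^-$ and $D$ contains the root. Since $\#R(v)$ is constant on $V$, the concept ${\leq}c\,R.\lnot D$ also expresses a lower bound on this number. Properties 2 and 3 follow. Property 4 holds by construction. ◁

### Proof of Theorem 5.5

Take the core with nodes $u_i,w_i$ for $i\in\mathbb Z_h$ and $v_{j,r},v_{j,s}$ for $j\in\mathbb Z_{h+1}$. For both role names, the successors of $u_i$ and $w_i$ are $u_{i-1}$ and $w_{i-1}$, and the successors of $v_{j,d}$ are $v_{j-1,r}$ and $v_{j-1,s}$. Thus $\delta=2$. The name $A$ holds exactly at $u_0$ and at the $v_{j,d}$ with $j\neq0$, and $B$ holds nowhere in the core. With $m=4$, the offsets are
$$\alpha_R(w_i)=1,\quad\alpha_R(u_i)=2\quad\text{for all }R,$$
$$\alpha_d(v_{j,d})=2,\qquad\alpha_{\bar d}(v_{j,d})=4,\qquad\alpha_{r^-}(v_{j,d})=\alpha_{s^-}(v_{j,d})=3.$$
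Each offset function has the sum $3h+6(h+1)$. Lemma 5.4 gives an interpretation with $1+45(4h+2)=180h+91$ elements. By Lemma 5.4(1,2), no semi-positive concept separates any $w_i$ from any $v_{j,d}$.

Say that a concept *settles* $t$ if it separates $u_t$ from both $v_{t,r}$ and $v_{t,s}$. The name $A$ settles 0. By Lemma 5.4(3), if a semi-positive $D$ settles $t$, then
$$({\geq}(2K{+}1)\,r.D)\sqcap({\geq}(2K{+}1)\,s.D)$$
settles $t+1$. So every $t\geq0$ is settled by a semi-positive concept. Let $f(t)$ be the least size of one.

Let $1\leq t<h(h+1)$, and let a semi-positive $C$ separate $u_t$ from $v_{t,d}$. No concept name does so, because $h$ and $h+1$ do not both divide $t$. Hence an outermost number restriction of $C$ does. If it has role $R$ and component $D$, then $\mathrm{cnt}_R(u_t,D)>\mathrm{cnt}_R(v_{t,d},D)$. As $K>2$, the offsets force $R=d$, and so
$$\#(\{u_{t-1},w_{t-1}\}\cap D)>\#(\{v_{t-1,r},v_{t-1,s}\}\cap D).$$
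If $w_{t-1}$ were in $D$, the right side would be 2. Hence $w_{t-1}\notin D$, and $D$ settles $t-1$.

A concept that settles $t$ thus has two such outermost number restrictions, one with role $r$ and one with role $s$. So $f(t)\geq2f(t-1)$. For $t=h(h+1)-1$, take $x=u_t$ and $y=v_{t,r}$. Every semi-positive concept separating $x$ from $y$ has size at least $f(t-1)\geq2^{h^2+h-2}$. ◁

### Proof of Theorem 5.6

*The core.* Let $\Omega=\{0,1\}^m\times\{1,\dots,m\}$. For $w\in\{0,1\}^m$, put $\pi(w)=1$ if $w$ has an even number of zeros, and $\pi(w)=0$ otherwise. The core consists of $3k+1$ copies of $\Omega$, called *layers* and ordered as
$$X_0,\ Y_0,\ Z_0,\ X_1,\ Y_1,\ Z_1,\ \dots,\ X_k.$$
There is an $r$-edge from $\langle w,i\rangle$ to $\langle w',i'\rangle$ in the following cases.

| From | To | Condition |
|---|---|---|
| $Y_t$ | $X_t$ | $\pi(w')=w_i$ |
| $Z_t$ | $Y_t$ | $w'_{i'}=w_{i'}$ |
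| $X_{t+1}$ | $Z_t$ | $\pi(w')=\pi(w)$ |
| $X_0$ | $X_k$ | $w'_1=w_1$ |

All in-degrees and out-degrees equal $\delta=\#\Omega/2$. The edges in the last row serve only this purpose, and we call them *closing edges*.

The nodes of $X_0$ with $\pi(w)=1$ satisfy only $B$, and all other nodes satisfy only $A$. Both offsets of $\langle w,i\rangle$ equal $i$ in the layers $Y_t$, and equal 1 elsewhere. Lemma 5.4 gives an interpretation with the stated number of elements.

*The concept $E_k$.* We show by induction that $E_t$ holds at $\langle w,i\rangle\in X_t$ iff $\pi(w)=1$. This is clear for $t=0$. By Lemma 5.4(4), neighbours outside the core satisfy neither $\mathit{Mid}$ nor any $E_t$. So $\exists r.E_t$ holds at $\langle w,i\rangle\in Y_t$ iff $w_i=1$. Next, $\forall r.(\lnot\mathit{Mid}\sqcup\exists r.E_t)$ holds at $\langle w,i\rangle\in Z_t$ iff $w$ consists of ones. Finally, $\langle w,i\rangle\in X_{t+1}$ has such a successor iff $\pi(w)=1$.

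Choose $x,y\in X_k$ with different values of $\pi$. They are distinguished by $E_k$ and hence, by Theorem 4.4, by a semi-positive concept. From now on all concepts are semi-positive.

*Classes and blocks.* The *value* of $\langle w,i\rangle$ is $\pi(w)$ in $X_t$, the pair $\langle i,w_i\rangle$ in $Y_t$, and $w$ in $Z_t$. A *class* consists of the nodes of one layer with one value. Concept names, offsets and non-closing edges depend only on classes. Since $m\geq2$, a node of $X_0$ or $X_k$ is joined by closing edges to exactly $\#\Omega/4$ nodes in each of the two classes of the other layer. So nodes of one class have equally many $R$-neighbours in each class. By Lemma 5.4(1,2) and induction on size, every concept is constant on each class.

The *blocks* are the layers $X_t$ and $Z_t$ and the sets $Y_{t,i}$ of nodes of $Y_t$ with second coordinate $i$. A concept *splits* a block if it is not constant on it. Concept names split only $X_0$. We need two facts about a number restriction $N$ with role $R$ and component $D$.

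(a) *If $N$ splits a block, then the $R$-neighbours of that block in the core are reached by non-closing edges, and $D$ splits a block in their layer.*

Indeed, offsets are constant on blocks, and closing edges contribute the same amount to $\mathrm{cnt}_R(v,D)$ for all $v$ in a block. For the other edges, $R_V(v)$ contains exactly half of each block of the neighbouring layer. If $D$ splits none of these, the count is again constant. Lemma 5.4(2) now gives (a).

(b) *For each $t$, $N$ splits at most one of $Y_{t,1},\dots,Y_{t,m}$.*

Indeed, if $N$ splits $Y_{t,i}$, then its threshold $c$ from Lemma 5.4(2) satisfies $Ki<c\leq Ki+\delta$. These intervals are disjoint because $K>\delta$.

*The recurrence.* Let $f(t)$ be the least size of a concept that splits $X_t$ or a block of a later layer. We show that $f(t+1)\geq m\,f(t)$ for $t<k$. This gives $f(k)\geq m^k$, as required.

Let $C$ attain $f(t+1)$. No proper subconcept of $C$ splits $X_{t+1}$ or a later block. By Lemma 5.4(1), $C$ is a number restriction. Let $D$ be its component. By (a), $C$ splits $X_{t+1}$ and has role $r$.

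Regard $D\cap Z_t$ as a set of words $w\in\{0,1\}^m$. By Lemma 5.4(2), it contains different numbers of words of the two parities. Flipping a coordinate changes parity, so this set is not invariant under flipping any single coordinate.

Fix $i$. There are thus two nodes of $Z_t$ whose values differ only in coordinate $i$ and which $D$ distinguishes. By Lemma 5.4(1), an outermost number restriction $N$ of $D$ distinguishes them. Its role is $r$, since otherwise its component would split $X_{t+1}$ by (a). In the core, the two nodes have the same successors outside $Y_{t,i}$ and equally many inside it. So the component of $N$ splits $Y_{t,i}$. By Lemma 5.4(1) again, that component has an outermost number restriction $N_i$ which splits $Y_{t,i}$. In particular, $|N_i|\geq f(t)$.

By (b), the occurrences $N_1,\dots,N_m$ are different. Each lies inside exactly one other number restriction of $D$, so none contains another. Therefore
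$$|C|\geq|N_1|+\dots+|N_m|\geq m\,f(t).$$
◁
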